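# Exact Permutation Decoding of Gaussian Data Outside the Linear Regime Needs Gaussian Integrals of Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordering of $n\ge3$ independent standard Gaussian values is to be recovered from an observation in additive Gaussian noise with a positive definite covariance. Jeong, Dytso, Cardone and Poor found the covariances for which the optimal decoder is a linear map followed by sorting. They asked whether the remaining covariances still admit a closed-form decoder, and suggested that the decision regions are polyhedral.

We show that, for every remaining covariance, no decision region is even semialgebraic. Moreover, no always-halting program built from comparisons, elementary functions, implicit functions and Gaussian distribution functions of dimension at most $n-2$ is exactly optimal. Dimension $n-1$ suffices. If such a program is supplied with a fixed list of $(n-1)$-dimensional Gaussian integrals whose limits are affine in the observation, then for almost every covariance the shortest sufficient list has exactly $(n-1)!$ entries. We also show that, when $n$ may be chosen freely, arbitrarily small rank-one perturbations of white noise produce decision regions whose cross-sections separate any two prescribed disjoint compact sets.

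## I. Introduction

A ranking often has to be inferred from data that were perturbed, by measurement error or deliberately for privacy. For Gaussian data and noise, the best decision is the largest of $n!$ posterior probabilities, each a Gaussian integral of dimension $n-1$. Jeong, Dytso, Cardone and Poor [1] identified a *linear regime* of noise covariances in which none of these integrals is needed, because sorting the posterior mean is optimal.

The linear regime is a thin set, and one would like to enlarge it by allowing richer formulas. This paper asks how much richer they must be before a single new covariance can be decoded optimally.

### A. Related Work

The problem was formulated for isotropic noise in [2] and for general covariances in [1]. Later work studied the error probability of linear decoders [3] and their use under privacy constraints [4]. In [1, Sec. IV-E], the authors ask whether the optimal decoder always has a reasonable closed form. On the basis of a simulation, they also suggest that its regions are polyhedral. To our knowledge, both points have remained open.

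Differential equations for Gaussian orthant probabilities were derived by Plackett [5] and by Koyama and Takemura [6], and we use a version of their system. Our algebraic argument follows Ax's method of differential forms [7], with the connection forms used by Blázquez-Sanz, Casale, Freitag and Nagloo [8]. The invariant in Section V is modeled on Dehn invariants and on symbols of polylogarithms [9], [10]. A classical relative of our result is Risch's theorem on implicitly elementary integrals [11].

Showing that the posterior probabilities have no simple formula would not settle the question. A decoder only has to compare them, and in the linear regime the comparison is trivial. The lower bound must therefore exclude every simple function that vanishes on the decision boundary.

### B. Contributions

For $n\ge 3$, standard Gaussian data and positive definite Gaussian noise, we prove the following.

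1. Outside the linear regime, no optimal region is semialgebraic, and at least one is not convex.
2. In the model of exact computation of Section II, the dimension of the Gaussian integrals needed for optimal decoding is $0$ in the linear regime and $n-1$ for every other covariance.
3. For almost every covariance, exactly $(n-1)!$ fixed integrals of dimension $n-1$ with affine limits are necessary and sufficient, when lower-dimensional ones are free.
4. For suitable $n$, cross-sections of optimal regions follow any prescribed pattern, even for noise arbitrarily close to white.

### C. Paper Organization

Section II defines the problem and the class of decoders. Section III describes the decision boundaries. Section IV states and discusses the results, Section V proves the main theorem, and Section VI concludes. The remaining proofs are in the appendices.

## II. Notation and Problem Formulation

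**Notation.** We write $[1:k]=\{1,\dots,k\}$ and $d=n-1$, and $\mathcal P$ is the set of permutations of $[1:n]$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The distribution function of $\mathcal N(0,\Sigma)$ on $\mathbb R^k$ is $\Phi_k(v;\Sigma)$, with $\Phi_0=1$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

Let $n\ge3$ and $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf X\sim\mathcal N(0,I_n)$ and $\mathbf N\sim\mathcal N(0,K_{\mathbf N})$ are independent and $K_{\mathbf N}$ is positive definite. For $\pi\in\mathcal P$, put
$$
\mathcal H_\pi=\{v:v_{\pi_1}\le\dots\le v_{\pi_n}\},\qquad p_\pi=\Pr(\mathbf X\in\mathcal H_\pi\mid \mathbf Y=y).
$$
The optimal regions are $\mathcal R_\pi=\{y:p_\pi\ge p_\tau\text{ for all }\tau\}$. A decoder is *optimal* if it minimizes the error probability. Equivalently, it outputs a maximizer of $p_\pi$ for almost every $y$.

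We give "closed form" a generous meaning.

**Definition 1.** $\mathcal F_r$ is the smallest class of holomorphic germs, in any number of variables and at any base point, with these properties:

- It contains the complex polynomials, $\exp$, and $\Phi_k(v;\Sigma)$ for $k\le r$. Both $v$ and $\Sigma$ are variables, near a real point with $\Sigma$ positive definite.
- It is closed under composition.
- If a system $P(z,w)=0$ has components in $\mathcal F_r$ and $\partial P/\partial w$ is invertible at a solution, then the components of the implicit function $w(z)$ are in $\mathcal F_r$.

Thus $\mathcal F_0$ contains quotients, roots, logarithms and trigonometric functions, and $\mathcal F_1$ contains the $Q$-function and its inverse. Each $\mathcal F_r$ is closed under differentiation, by the chain rule and the identities [5]
$$
\frac{\partial\Phi_k}{\partial v_i}=\frac{\varphi(v_i/\sqrt{\Sigma_{ii}})}{\sqrt{\Sigma_{ii}}}\,\Phi_{k-1}\Big(v_{-i}-\frac{v_i}{\Sigma_{ii}}\Sigma_{-i,i};\Sigma'\Big),\tag{1}
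$$
$$
\frac{\partial\Phi_k}{\partial\Sigma_{ij}}=\frac1{1+1_{\{i=j\}}}\frac{\partial^2\Phi_k}{\partial v_i\,\partial v_j}.\tag{2}
$$
Here the subscript $-i$ deletes coordinate $i$, and $\Sigma'$ is the Schur complement of $\Sigma_{ii}$.

**Definition 2.** A *decoder of order $r$* is a deterministic program on real numbers with three kinds of instruction:

- apply to stored values a real analytic function, within its open domain, whose germs lie in $\mathcal F_r$;
- branch according to whether a stored value is negative, zero or positive;
- output a permutation.

The program and its real constants may depend arbitrarily on $K_{\mathbf N}$. Loops are allowed and the running time is unrestricted, but the program must halt on every input.

A *full integral* is a function $\Phi_{n-1}(Ay+b;\Sigma)$ with constant real $A$, $b$ and constant positive definite $\Sigma$.

**Example.** A linear map followed by sorting has order $0$. Every $p_\pi$ is a full integral, so exhaustive comparison is an optimal decoder of order $n-1$.

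## III. Optimal Decision Regions

Given $\mathbf Y=y$, the data are Gaussian with mean $(I_n+K_{\mathbf N})^{-1}y$ and covariance $K=(I_n+K_{\mathbf N}^{-1})^{-1}$. Let $C$ be an $n\times d$ matrix whose columns are an orthonormal basis of $\mathbf 1_n^\perp$, and set $\tilde K=C^TKC$.

By [1, Thm. 1], the linear regime holds if and only if $\tilde K$ is a multiple of $I_d$. In that case $\mathcal R_\pi=(I_n+K_{\mathbf N})\mathcal H_\pi$ for all $\pi$.

Let $w_1,\dots,w_n$ be the columns of $\tilde K^{1/2}C^T$. They are the vertices of a nondegenerate simplex in $\mathbb R^d$. The posterior probabilities depend on $y$ only through the surjective linear statistic
$$
x=\tilde K^{-1/2}C^T(I_n+K_{\mathbf N})^{-1}y.
$$
Indeed, with $\mathbf Z\sim\mathcal N(0,I_d)$,
$$
p_\pi(x)=\Pr\big(\langle a_j,x+\mathbf Z\rangle>0,\ j\in[1:d]\big),\qquad a_j=w_{\pi_{j+1}}-w_{\pi_j}.\tag{3}
$$
We call the $a_j$ the *normals* of $\pi$.

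Let $\tau$ be obtained from $\pi$ by exchanging positions $i$ and $i+1$. Its normals are
$$
a_i'=-a_i,\qquad a_j'=a_j+a_i\ \ (|j-i|=1),\qquad a_j'=a_j\ \ (|j-i|\ge2).\tag{4}
$$
We call $(\pi,\tau)$ a *mirror pair* if $\langle a_j+a_j',a_i\rangle=0$ for all $j\ne i$, and a *skew pair* otherwise.

**Lemma 1.** Outside the linear regime, every $\pi$ belongs to a skew pair.

*Proof.* Suppose that all $d$ pairs at $\pi$ are mirror pairs. Then $\langle a_i,a_j\rangle$ equals $-\|a_i\|^2/2$ for $|i-j|=1$ and equals $0$ for $|i-j|\ge2$. By symmetry of the inner product, all $\|a_i\|$ agree. The Gram matrix of the normals is therefore a multiple of the one obtained for $\tilde K=I_d$. Since the normals form a basis, $\tilde K$ is a multiple of $I_d$. ∎

The next proposition, proved in Appendix A, shows that a skew pair has a transcendental common boundary.

**Proposition 1.** For a skew pair, $\Gamma=\{x:p_\pi(x)=p_\tau(x)>1/3\}$ is a nonempty real analytic hypersurface on which $\nabla(p_\pi-p_\tau)\neq0$. No nonzero polynomial vanishes on a nonempty open subset of $\Gamma$.

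Near $\Gamma$, every other posterior probability is below $1/3$. Hence $\pi$ is the unique optimal decision on one side of $\Gamma$, and $\tau$ on the other.

## IV. Main Result and Discussion

**Theorem 1.** For $n\ge3$ and positive definite $K_{\mathbf N}$, the following are equivalent:

1. $K_{\mathbf N}$ is in the linear regime;
2. at least one region $\mathcal R_\pi$ is semialgebraic;
3. all regions $\mathcal R_\pi$ are convex;
4. there is an optimal decoder of order $n-2$.

Consequently, the least order of an optimal decoder is $0$ in the linear regime and $n-1$ outside it.

**Remark 1.** Finite unions of polyhedra are semialgebraic. The polyhedral structure suggested in [1] therefore fails for every region and every covariance outside the linear regime.

**Remark 2.** Condition 4 concerns exact decoders that always halt. It does not limit approximation. For example, one can refine numerical integrals until a unique maximizer is certified, but this procedure does not halt at ties.

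### A. Memoryless Noise

A diagonal $K_{\mathbf N}$ is in the linear regime only if it is a multiple of $I_n$ [1, Prop. 4]. Changing one variance of white noise by any amount thus raises the required order from $0$ to $n-1$.

In particular, the regions simulated in [1, Fig. 4] for $K_{\mathbf N}=\mathrm{diag}(1,1,2)$ all have a curved boundary. No decoder in the sense of Definition 2 reproduces them using elementary functions, $Q$ and $Q^{-1}$.

### B. On the Number of Integrals

Exhaustive comparison is written with $n!$ full integrals. The next result, proved in Appendix C, shows that for almost every covariance this list can be shortened by a factor of exactly $n$.

**Theorem 2.** Let $n\ge3$. Let $m(K_{\mathbf N})$ be the least $m$ for which there are full integrals $J_1,\dots,J_m$ and an optimal decoder of order $n-2$ with input $(y,J_1(y),\dots,J_m(y))$. Then
$$
m(K_{\mathbf N})\le(n-1)!
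$$
for every positive definite $K_{\mathbf N}$, with equality for Lebesgue-almost every $K_{\mathbf N}$.

The theorem counts the integrals that must be available to the decoder. It is not a bound on running time, since the decoder need not read all of them on a given input.

### C. Nearly White Noise Produces Arbitrary Shapes

Covariances in the linear regime have at most three distinct eigenvalues [1]. The following example, constructed in Appendix D, shows that a spectrum this flat does not by itself keep the regions simple.

**Theorem 3.** Let $\mathcal A$ and $\mathcal B$ be disjoint compact subsets of the closed unit ball of $\mathbb R^k$. There are an integer $n$, a vector $a\in\mathbb R^n$, an injective affine map $\theta:\mathbb R^k\to\mathbb R^n$, and distinct permutations $\pi,\tau$ with the following property. For all sufficiently small $\varepsilon>0$, set
$$
K_{\mathbf N}=(I_n-\varepsilon aa^T)^{-1},\qquad y=K_{\mathbf N}\theta(u).
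$$
For $\|u\|\le1$, only $\pi$ or $\tau$ can be optimal at $y$. The unique optimal decision is $\pi$ for $u\in\mathcal A$ and $\tau$ for $u\in\mathcal B$.

These covariances have two distinct eigenvalues and tend to $I_n$. Taking $\mathcal B$ to be small circles around the points of a finite set $\mathcal A$ gives planar sections with arbitrarily many components.

### D. Discussion on Possible Extensions

We do not know whether a whole region, as opposed to a section, can be disconnected. It would also be interesting to know whether Theorem 2 survives when the limits of the integrals are nonlinear in $y$.

## V. Proof of Theorem 1

In the linear regime the regions are polyhedral cones and there is an optimal decoder of order $0$. So condition 1 implies the others. For the converses, assume that $K_{\mathbf N}$ is outside the linear regime. Convexity and semialgebraicity can be checked in the variable $x$.

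### A. Proof of the Implications 2) ⇒ 1) and 3) ⇒ 1)

Fix any $\pi$ and take a skew pair $(\pi,\tau)$ from Lemma 1. The hypersurface $\Gamma$ lies in the boundary of $\mathcal R_\pi$. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial, so Proposition 1 excludes condition 2.

The regions $\mathcal R_\pi$ and $\mathcal R_\tau$ have nonempty interiors. These are disjoint because $p_\pi-p_\tau$ is a nonzero analytic function. If both regions were convex, a separating hyperplane would contain $\Gamma$. Proposition 1 therefore excludes condition 3 as well.

### B. Proof of the Implication 4) ⇒ 1)

We attach integers to each full integral, and then show that a decoder of order $n-2$ can separate a skew pair only if their integers agree.

Write a full integral in the variable $x$ as
$$
J(x)=\Phi_d(Ax+b;\Sigma)=\Pr(D_1>0,\dots,D_d>0),\qquad D\sim\mathcal N(Ax+b,\Sigma).
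$$
For $S\subseteq[1:d]$ and $j\notin S$, define the affine function
$$
\ell_{S,j}(x)=\frac{\mathbb E[D_j\mid D_S=0]}{\sqrt{\operatorname{Var}(D_j\mid D_S)}}.\tag{5}
$$
For a unit vector $e$, let $T_e$ be a matrix indexed by subsets of $[1:d]$. Its $(S,S\cup\{j\})$ entry is $\pm1$ if $\ell_{S,j}=\pm\langle e,\cdot\rangle$, and all its other entries are zero. For an ordered orthonormal basis $E=(e_1,\dots,e_d)$, put
$$
B_1=T_{e_1},\qquad B_k=B_{k-1}T_{e_k}-T_{e_k}B_{k-1},\qquad \kappa_E(J)=(B_d)_{\varnothing,[1:d]}.\tag{6}
$$
The integer $\kappa_E(J)$ is unchanged by relabeling the $D_j$. It changes sign when one $e_k$ is negated.

**Lemma 2.** Let $J(x)=\Pr(\langle b_j,x+\mathbf Z\rangle>0,\ j\in[1:d])$ for a basis $b_1,\dots,b_d$, and let $E$ be its Gram–Schmidt orthonormalization. Then $\kappa_E(J)=0$ if some $b_k$ with $k\ge2$ is orthogonal to all its predecessors. Otherwise $\kappa_E(J)=1$.

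*Proof.* Here $\ell_{S,j}$ is the inner product with the normalized projection of $b_j$ orthogonal to $\{b_l:l\in S\}$, and we identify it with that vector. Let $\beta_k=(B_k)_{\varnothing,[1:k]}$, so that $\beta_1=1$. For $k\ge2$ and $U=[1:k]$,
$$
\beta_k=\sum_{j\le k}(B_{k-1})_{\varnothing,U\setminus\{j\}}(T_{e_k})_{U\setminus\{j\},U}-\sum_{j\le k}(T_{e_k})_{\varnothing,\{j\}}(B_{k-1})_{\{j\},U}.
$$
For $j<k$, the vector $\ell_{U\setminus\{j\},j}$ is orthogonal to $b_k$, whereas $e_k$ is not. For $j=k$ it equals $e_k$. The first sum is thus $\beta_{k-1}$.

In the second sum, $\ell_{\varnothing,j}=b_j/\|b_j\|$ is orthogonal to $e_k$ for $j<k$. The term $j=k$ can contribute only if $b_k$ is orthogonal to its predecessors. In that case $\ell_{\varnothing,k}=e_k$, and $\ell_{S\cup\{k\},j}=\ell_{S,j}$ whenever $S\cup\{j\}\subseteq[1:k-1]$. The second sum is then also $\beta_{k-1}$. The lemma follows by induction. ∎

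The meaning of $\kappa_E$ is given by the next proposition, proved in Appendix B. A *derivation* is a $\mathbb C$-linear map that obeys the product rule. It need not obey the chain rule for transcendental functions.

**Proposition 2.** Let $\Gamma$ be a germ of a real analytic hypersurface at $x^0\in\mathbb R^d$ on which no nonzero polynomial vanishes. Let $\mathcal O$ be the ring of complex-valued analytic germs on $\Gamma$, and let $\mathbb M$ be its fraction field. For every orthonormal basis $E$ there is a derivation $\partial_E$ of $\mathbb M$ such that
$$
\partial_E\big(f(u)\big)=\sum_j\frac{\partial f}{\partial u_j}(u)\,\partial_Eu_j\tag{7}
$$
for every tuple $u$ in $\mathcal O$ and every $f\in\mathcal F_{d-1}$ based at $u(x^0)$, whereas
$$
\partial_EJ=\nabla J\cdot\partial_Ex+\kappa_E(J)\tag{8}
$$
for every full integral $J$.

Now suppose that a decoder of order $n-2$ with input $(y,J_1,\dots,J_m)$ is optimal, where $m\ge0$. By Fubini's theorem, there is an affine hyperplane of observations on which $y\mapsto x$ is bijective and the decoder is optimal almost everywhere. Restrict to it, so that the $J_j$ become full integrals in $x$. For a finite list of orthonormal bases, let $\kappa(J)$ be the vector of the corresponding $\kappa_E(J)$.

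**Lemma 3.** For every skew pair $(\pi,\tau)$,
$$
\kappa(p_\pi)-\kappa(p_\tau)\in\operatorname{span}_{\mathbb Q}\{\kappa(J_1),\dots,\kappa(J_m)\}.
$$

*Proof.* Unroll the program into a countable tree. Each tested value is an analytic function on an open set, locally of the form
$$
G(x)=g\big(x,J_1(x),\dots,J_m(x)\big),\qquad g\in\mathcal F_{d-1}.\tag{9}
$$

Follow the finite path taken by a point of $\Gamma$. Suppose each tested function were either nonzero at that point or identically zero near it. Then all nearby inputs would follow the same path and receive the same output. This is impossible, since the two sides of $\Gamma$ have different unique optimal decisions. Hence every point of $\Gamma$ is a zero of some tested function whose germ there is nonzero.

There are countably many tested functions, so for one of them, $G$, these points have positive measure in $\Gamma$. By analyticity, $G$ vanishes on $\Gamma$ near one such point $x^0$. We work with germs at $x^0$ from now on.

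Since the germ of $G$ is nonzero, some partial derivative of $G$, of least order $k\ge1$, does not vanish identically on $\Gamma$. Replacing $G$ by a suitable derivative of order $k-1$ gives
$$
G|_\Gamma=0,\qquad \nabla G|_\Gamma\ne0.
$$
The form (9) is preserved, because the derivatives of the $J_j$ lie in $\mathcal F_{d-1}$ by (1).

Let $F=p_\pi-p_\tau$. Both $\nabla F$ and $\nabla G$ are normal to $\Gamma$, so $\nabla F=\mu\nabla G$ on $\Gamma$ for some $\mu\in\mathbb M$. By Proposition 1, we may apply Proposition 2 to the identities $F=G=0$ in $\mathbb M$. This gives
$$
0=\nabla F\cdot\partial_Ex+\kappa_E(p_\pi)-\kappa_E(p_\tau),\qquad
0=\nabla G\cdot\partial_Ex+\sum_jg_j\,\kappa_E(J_j),
$$
where $g_j$ is the derivative of $g$ in its argument $J_j$. Therefore
$$
\kappa_E(p_\pi)-\kappa_E(p_\tau)=\sum_j\mu g_j\,\kappa_E(J_j).
$$
The coefficients $\mu g_j$ do not depend on $E$. An integer linear system that is solvable over $\mathbb M$ is solvable over $\mathbb Q$, which proves the lemma. ∎

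It remains to find a skew pair whose integers differ. We use a farthest-neighbor path, a device known from angle-restricted tours [12]. Choose $\pi_1$ arbitrarily, and let $w_{\pi_{j+1}}$ be an unused vertex farthest from $w_{\pi_j}$. Then $\|a_j+a_{j+1}\|\le\|a_j\|$, so
$$
\langle a_j,a_{j+1}\rangle<0,\qquad j\in[1:d-1].
$$

By Lemma 1, some exchange of positions $i,i+1$ gives a skew pair $(\pi,\tau)$. List the normals of $\pi$ in the order $i,i+1,\dots,d,i-1,\dots,1$, and let $E$ be their Gram–Schmidt basis. Every normal after the first has a nonzero inner product with a predecessor. Lemma 2 gives $\kappa_E(p_\pi)=1$.

By (4), the normals of $\tau$, listed in the same order, have Gram–Schmidt basis $(-e_1,e_2,\dots,e_d)$. Lemma 2 gives $\kappa_E(p_\tau)\in\{0,-1\}$. An optimal decoder of order $n-2$ would thus contradict Lemma 3 with $m=0$. Theorem 1 follows. ∎

## VI. Conclusion

For Gaussian data and $n\ge3$, the linear regime of [1] cannot be enlarged by passing from linear decoders to decoders of order $n-2$. Every other covariance requires Gaussian integrals of dimension $n-1$. When these are fixed integrals with affine limits, almost every covariance requires $(n-1)!$ of them.

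## Appendix A: Proof of Proposition 1

Write $x=(s,t)$, where $s=\langle x,a_i\rangle/\|a_i\|$ and $t\in a_i^\perp\cong\mathbb R^{d-1}$. By (4), for $j\ne i$ we have $a_j=(\alpha_j,u_j)$ and $a_j'=(\alpha_j',u_j)$, and the $u_j$ form a basis of $\mathbb R^{d-1}$. With $\mathbf Z'\sim\mathcal N(0,I_{d-1})$, define the positive functions
$$
g_+(r,t)=\Pr\big(\alpha_jr+\langle u_j,t+\mathbf Z'\rangle>0\ \ \forall j\ne i\big),
$$
$$
g_-(r,t)=\Pr\big(-\alpha_j'r+\langle u_j,t+\mathbf Z'\rangle>0\ \ \forall j\ne i\big).
$$
Conditioning on the first coordinate in (3) shows that $F=p_\pi-p_\tau$ satisfies
$$
e^{s^2/2}F(s,t)=\int_0^\infty\varphi(r)\big(e^{sr}g_+(r,t)-e^{-sr}g_-(r,t)\big)\,\mathrm dr.\tag{10}
$$
The right side has a positive derivative in $s$ and tends to $\pm\infty$ as $s\to\pm\infty$. So $\{F=0\}$ is the graph $s=h(t)$ of a real analytic function on all of $\mathbb R^{d-1}$, and $\partial F/\partial s>0$ on this graph.

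Let $\mathcal T$ be the nonempty open cone $\{t:\langle u_j,t\rangle>0\ \forall j\ne i\}$, and fix $t\in\mathcal T$. By the union bound, there is $c>0$ such that, uniformly in $|s|\le1$ as $\lambda\to\infty$,
$$
p_\pi(s,\lambda t)=\Phi(s)+O(e^{-c\lambda^2}),\qquad p_\tau(s,\lambda t)=\Phi(-s)+O(e^{-c\lambda^2}).
$$
It follows that
$$
h(\lambda t)=O(e^{-c\lambda^2}).\tag{11}
$$
Both probabilities tend to $1/2$ at $(h(\lambda t),\lambda t)$, so $\Gamma$ is a nonempty open part of the graph.

Next, $h\not\equiv0$. Otherwise (10) vanishes at $s=0$ for every $t$. Fix $j\ne i$, keep $\langle u_j,t\rangle=0$, and send the other $\langle u_l,t\rangle$ to $+\infty$. We obtain
$$
\int_0^\infty\varphi(r)\,\Phi\Big(\frac{\alpha_jr}{\|u_j\|}\Big)\mathrm dr=\int_0^\infty\varphi(r)\,\Phi\Big(\frac{-\alpha_j'r}{\|u_j\|}\Big)\mathrm dr.
$$
Strict monotonicity gives $\alpha_j=-\alpha_j'$ for every $j\neq i$, so the pair would be a mirror pair.

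Finally, suppose that a nonzero polynomial $P$ vanishes on an open part of the graph. By analyticity, $P(h(t),t)=0$ for all $t$. Since $h\not\equiv0$, we may divide $P$ by a power of $s$ and assume $P(0,\cdot)\not\equiv0$. By (11), $P(0,\lambda t)\to0$ for each $t\in\mathcal T$. A polynomial in $\lambda$ with limit zero is zero. Thus $P(0,\cdot)$ vanishes on the open set $\mathcal T$, a contradiction. ∎

## Appendix B: Proof of Proposition 2

**Step 1: Horizontal forms.** Let $\Omega$ be the $\mathbb M$-vector space of Kähler differentials of $\mathbb M$ over $\mathbb C$, with exterior derivative $\mathrm d$. We use two standard facts [13, Ch. 16]:

- Every $\mathbb M$-linear map $\Lambda:\Omega\to\mathbb M$ defines a derivation $f\mapsto\Lambda(\mathrm df)$.
- If $\mathrm df\wedge\mathrm dg=0$, then $f$ and $g$ are algebraically dependent over $\mathbb C$.

Choose local coordinates $t_j$ on $\Gamma$. Let $\iota_j$ be contraction with $\partial/\partial t_j$, and let $L_j=\iota_j\mathrm d+\mathrm d\iota_j$. Then $L_j(f\omega)=(\partial f/\partial t_j)\omega+fL_j\omega$. Call $\omega\in\Omega$ *horizontal* if all $L_j\omega$ vanish. As in [7], we have:

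**(H)** Horizontal forms that are linearly independent over $\mathbb C$ are linearly independent over $\mathbb M$.

Indeed, take a shortest $\mathbb M$-linear relation with one coefficient equal to $1$. Applying $L_j$ gives a shorter relation, which must be trivial. So all coefficients are constants.

**Step 2: Defects.** For a tuple $u$ in $\mathcal O$ and a holomorphic germ $f$ at $u(x^0)$ with partial derivatives $f_j$, define
$$
\delta_uf=\mathrm d\big(f(u)\big)-\sum_jf_j(u)\,\mathrm du_j.
$$
Every $\iota_j$ annihilates this form, and direct substitution gives
$$
\delta_u(f\circ g)=\delta_{g(u)}f+\sum_jf_j(g(u))\,\delta_ug_j.\tag{12}
$$
Defects of polynomials vanish, so $\delta_u$ obeys the product rule. For an implicit function defined by $P(z,w(z))=0$, identity (12) gives
$$
\delta_uw=-(\partial P/\partial w)^{-1}\,\delta_{(u,w(u))}P.\tag{13}
$$
In particular, quotients and square roots have zero defect.

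For $u\in\mathcal O$, put $\xi(u)=e^{-u}\,\mathrm d(e^u)-\mathrm du$. This form is closed, horizontal and additive in $u$. It vanishes for constant $u$. It is nonzero for nonconstant $u$, because $\exp$ is not algebraic.

**Step 3: The Gaussian system.** Fix $k\geq 1$. For $S,U\subseteq[1:k]$, let
$$
\Psi_{S,U}=\partial_S\,\Phi_{|U|}(v_U;\Sigma_U),\qquad \partial_S=\prod_{j\in S}\frac{\partial}{\partial v_j}.
$$
This entry vanishes unless $S\subseteq U$. The diagonal entries are Gaussian densities, with $\Psi_{\varnothing,\varnothing}=1$, so the matrix $\Psi$ is invertible.

By (1), each $f=\Phi_{|U|}(v_U;\Sigma_U)$ satisfies $(v_i+\sum_l\Sigma_{il}\partial_l)\partial_if=0$ for every $i$. For $i\in S$, apply $\partial_{S\setminus\{i\}}$ to obtain
$$
\sum_{l\in S}\Sigma_{il}\,\partial_l\partial_Sf=-v_i\,\partial_Sf-\sum_{l\notin S}\Sigma_{il}\,\partial_{S\cup\{l\}}f.
$$
Inverting $\Sigma_S$ expresses every $\partial_l\Psi$ as a rational matrix times $\Psi$. By (2), the same holds for the derivatives in $\Sigma$. Thus, in ordinary calculus, $\mathrm d\Psi=A\Psi$ for a matrix $A$ of rational one-forms that is regular at positive definite $\Sigma$ (compare [6]). Differentiating again gives $\mathrm dA=A\wedge A$.

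Now substitute a tuple $u=(v,\Sigma)$ in $\mathcal O$ whose value at $x^0$ is real, with $\Sigma(x^0)$ positive definite. The rational identity $\mathrm dA=A\wedge A$ remains valid for Kähler differentials. Define
$$
\Theta=\Psi^{-1}\delta_u\Psi=\Psi^{-1}(\mathrm d\Psi-A\Psi).
$$
Applying $\mathrm d$ to $\mathrm d\Psi=A\Psi+\Psi\Theta$ gives $0=\Psi(\Theta\wedge\Theta+\mathrm d\Theta)$, that is,
$$
\mathrm d\Theta=-\Theta\wedge\Theta.\tag{14}
$$
Since $\iota_j\Theta=0$, all entries of $\Theta$ are horizontal. The entry $\Theta_{S,U}$ vanishes unless $S\subseteq U$, and we call $|U\setminus S|$ its *weight*.

The entries of weight zero are $\xi(-v_S^T\Sigma_S^{-1}v_S/2)$. For $U=S\cup\{j\}$, let $\ell$ be the standardized conditional mean in (5) and $\sigma$ its denominator. Then $\Psi_{S,U}=\Psi_{S,S}\Phi(\ell)$ and $\Psi_{U,U}=\Psi_{S,S}\varphi(\ell)/\sigma$. The $(S,U)$ entry of $\delta_u\Psi=\Psi\Theta$ yields
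$$
\Theta_{S,U}=\eta(\ell):=\delta_\ell\Phi-\Phi(\ell)\,\xi(-\ell^2/2).\tag{15}
$$

Let $\mathcal V_r$ be the $\mathbb C$-span of all $\xi(u)$ and all entries of weight at most $r$ of all these matrices $\Theta$, for every $k$ and $u$. Let $\mathcal V=\bigcup_r\mathcal V_r$. The corner entry of $\delta_u\Psi=\Psi\Theta$ gives
$$
\delta_u\Phi_k-\Theta_{\varnothing,[1:k]}\in\operatorname{span}_{\mathbb M}\mathcal V_{k-1}.\tag{16}
$$
Induction over Definition 1, using (12) and (13), now shows that
$$
\delta_uf\in\operatorname{span}_{\mathbb M}\mathcal V_r\qquad\text{for all }f\in\mathcal F_r.\tag{17}
$$

**Step 4: Independence in weight one.** Let $\ell_1,\dots,\ell_q$ be nonconstant real affine functions of $x$, distinct up to sign. We claim that the forms $\eta_j=\eta(\ell_j)$ are linearly independent over $\mathbb C$ modulo $\mathcal V_0$.

Put $\xi_j=\xi(-\ell_j^2/2)$. The polynomials $\ell_j^2$ and $\ell_j^2-\ell_l^2$, for $j\ne l$, are nonconstant. By the hypothesis on $\Gamma$, they remain nonconstant on $\Gamma$. Hence the $\xi_j$ are nonzero and distinct. Also, (14) with $k=1$ gives $\mathrm d\eta_j=\xi_j\wedge\eta_j$.

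If the claim fails, take a shortest relation and relabel it as
$$
\eta_q=\zeta+\sum_{j<q}c_j\eta_j,\qquad \zeta\in\mathcal V_0,\quad c_j\ne0.
$$
Applying $\mathrm d$ and substituting for $\eta_q$ gives
$$
\xi_q\wedge\zeta+\sum_{j<q}c_j(\xi_q-\xi_j)\wedge\eta_j=0.
$$
By minimality and (H), a basis of $\mathcal V_0$ together with $\eta_1,\dots,\eta_{q-1}$ is independent over $\mathbb M$. So each term vanishes separately. This forces $q=1$ and, by (H) again, $\eta_1=c\,\xi_1$ for some $c\in\mathbb C$.

The entire function $R=(\Phi+c)/\varphi$ then has defect $\delta_{\ell_1}R=(\eta_1-c\,\xi_1)/\varphi(\ell_1)=0$. Thus $R(\ell_1)$ and $\ell_1$ are algebraically dependent. So $R$ is an entire algebraic function, hence a polynomial. But $R'(z)=1+zR(z)$ has no polynomial solution. This proves the claim.

Note that $\eta(-\ell)=-\eta(\ell)-\xi(-\ell^2/2)$, and that $\eta$ vanishes on constants. For each unit vector $e$, we can therefore choose a $\mathbb C$-linear functional $\lambda_e$ on $\mathcal V$ that vanishes on $\mathcal V_0$ and satisfies, for all real affine $\ell$,
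$$
\lambda_e(\eta(\ell))=\begin{cases}\pm1,&\ell=\pm\langle e,\cdot\rangle,\\0,&\text{otherwise.}\end{cases}
$$

**Step 5: Commutators.** By (H), the exterior square of $\mathcal V$ over $\mathbb C$ embeds in that of $\Omega$ over $\mathbb M$. By (14), it contains $\mathrm d\mathcal V$. For functionals $\lambda,\nu$ on $\mathcal V$, we may thus define
$$
[\lambda,\nu](\omega)=-(\lambda\wedge\nu)(\mathrm d\omega),
$$
where $(\lambda\wedge\nu)(\alpha\wedge\beta)=\lambda(\alpha)\nu(\beta)-\lambda(\beta)\nu(\alpha)$. This functional annihilates every $\xi(u)$. Applied entrywise, it satisfies
$$
[\lambda,\nu](\Theta)=\lambda(\Theta)\nu(\Theta)-\nu(\Theta)\lambda(\Theta).
$$

Set $\Lambda=[\cdots[\lambda_{e_1},\lambda_{e_2}],\dots,\lambda_{e_d}]$. Each matrix $\lambda_e(\Theta)$ is supported on entries of weight at least one. Hence $\Lambda(\Theta)$ is supported on entries of weight at least $d$, and $\Lambda$ annihilates $\mathcal V_{d-1}$.

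For a full integral $J$, (15) shows that the weight-one part of $\lambda_e(\Theta)$ is $T_e$. Only these parts contribute to the corner entry of a product of $d$ factors. Therefore $\Lambda(\Theta_{\varnothing,[1:d]})=\kappa_E(J)$.

By (H), $\Lambda$ extends to an $\mathbb M$-linear functional on $\Omega$. Put $\partial_Ef=\Lambda(\mathrm df)$. Then (17) gives (7), and (16) gives (8). ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal P_1$ be the set of the $(n-1)!$ permutations that begin with $1$.

**Upper bound.** We use a shuffle reduction analogous to the Kleiss–Kuijf relations [14]. Suppose $\pi_k=1$. The indicator of $\mathcal H_\pi$ is a product of $n-1$ indicators of inequalities. Replace each of the first $k-1$ by one minus the indicator of the reverse inequality, and expand.

All terms but one involve at most $n-2$ linearly independent inequalities, so their posterior expectations lie in $\mathcal F_{n-2}$. Up to sign, the remaining term is the indicator of
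$$
X_1<X_{\pi_{k-1}}<\dots<X_{\pi_1},\qquad X_1<X_{\pi_{k+1}}<\dots<X_{\pi_n}.
$$
Up to a null set, this event is a disjoint union of sets $\mathcal H_\rho$ with $\rho\in\mathcal P_1$. A decoder of order $n-2$ can thus compute every $p_\pi$ from $y$ and $(p_\rho)_{\rho\in\mathcal P_1}$.

**Lower bound.** Let $E^\rho$ be the Gram–Schmidt basis of the normals of $\rho$, taken in their natural order. For $l\le k$, the edge $w_{\rho_{k+1}}-w_{\rho_l}$ lies in the span of the first $k$ vectors of $E^\rho$. Assume that:

(a) for all $\rho$ and $l\le k$, the first $k$ coordinates of this edge in $E^\rho$ are all nonzero;

(b) the edge lengths of the simplex are distinct.

Both conditions hold almost everywhere. The coordinates of the vectors $w_{\rho_{k+1}}-w_{\rho_1}$ form the Cholesky factor of their Gram matrix. This factor is a smooth coordinate system for $\tilde K$, in which (a) excludes finitely many hyperplanes. Condition (b) excludes finitely many hyperplanes in $\tilde K$ itself. Finally, $K_{\mathbf N}\mapsto\tilde K$ is a diffeomorphism followed by a linear surjection, so null sets pull back to null sets.

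Let $\kappa=(\kappa_{E^\rho})_{\rho\in\mathcal P_1}$. We claim that
$$
\kappa_{E^\rho}(p_\pi)=1_{\{\pi=\rho\}},\qquad \pi,\rho\in\mathcal P_1.\tag{18}
$$
For $\pi=\rho$, this follows from (a) and Lemma 2.

Conversely, suppose the left side is nonzero. Expanding (6) shows that some ordering of the normals of $\pi$ has Gram–Schmidt basis equal to $E^\rho$, up to order and signs. The first $k$ normals in this ordering span a coordinate subspace for $E^\rho$. By (a), the support of each normal is an initial segment of coordinates. So this subspace is spanned by the first $k$ vectors of $E^\rho$.

By affine independence, these $k$ edges of the path $\pi$ join only the vertices $\rho_1,\dots,\rho_{k+1}$. Those vertices are therefore consecutive in $\pi$. They include $\pi_1=1$, so they form the set $\{\pi_1,\dots,\pi_{k+1}\}$. This holds for every $k$, so $\pi=\rho$, proving (18).

Suppose now that $J_1,\dots,J_m$ suffice, and let $V$ be the rational span of the $\kappa(J_j)$. A mirror pair would satisfy $\|a_j+a_i\|=\|a_j\|$ for an index $j=i\pm1$, contrary to (b). So every exchange of neighbors gives a skew pair. These exchanges connect $\mathcal P$, and Lemma 3 places all differences $\kappa(p_\pi)-\kappa(p_\tau)$ in $V$.

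Applying (8) to $\sum_\tau p_\tau=1$, on the hypersurface of any skew pair, gives $\sum_\tau\kappa(p_\tau)=0$. Hence
$$
\kappa(p_\pi)=\frac1{n!}\sum_\tau\big(\kappa(p_\pi)-\kappa(p_\tau)\big)\in V.
$$
By (18), $m\ge\dim V=(n-1)!$. ∎

## Appendix D: Proof of Theorem 3

Let $\psi(t)=t+\varphi(t)/\Phi(t)$, which equals $\mathbb E[D\mid D>0]$ for $D\sim\mathcal N(t,1)$. It is analytic. It is not a polynomial, since $\psi(t)-t$ is positive and tends to zero as $t\to\infty$.

We use the approximation argument of [15]. On the closed unit ball, consider the uniformly closed span of the functions $\psi(c+\langle w,u\rangle)$ with $\|w\|<c$. Differentiating in $w$ at zero shows that it contains $\psi^{(|\alpha|)}(c)\,u^\alpha$ for every multi-index $\alpha$ and every $c>0$. It therefore contains all polynomials, and hence all continuous functions.

We can thus choose real $b_j$ and affine functions $t_j$, positive on the ball, such that
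$$
f(u)=\sum_{j=1}^qb_j\,\psi(t_j(u))
$$
exceeds $1$ on $\mathcal A$ and is below $-1$ on $\mathcal B$. By adding terms with $b_j=0$, we make $u\mapsto(t_j(u))_j$ injective.

Set $n=2q+2$ and $t_0=0$. For a large constant $L$ and $j=0,\dots,q$, let
$$
\theta_{2j+1}=jL-t_j(u),\qquad \theta_{2j+2}=jL+t_j(u),\qquad D_j=X_{2j+2}-X_{2j+1}.
$$
Define $a$ by $a^T\mathbf X=D_0+T$, where $T=\sum_{j\ge1}b_jD_j$. Take $\pi=(1,2,3,\dots,n)$ and $\tau=(2,1,3,\dots,n)$.

At $y=K_{\mathbf N}\theta$, the posterior density at $v$ is proportional to $\exp(\theta^Tv-\|v\|^2+\varepsilon(a^Tv)^2/2)$. Up to a common positive factor, $p_\rho$ therefore equals
$$
W_\rho=\mathbb E_0\big[1_{\mathcal H_\rho}(\mathbf X)\,e^{\varepsilon(D_0+T)^2/2}\big],
$$
where $\mathbb E_0$ refers to $\mathbf X\sim\mathcal N(\theta/2,I_n/2)$. Under this law the $D_j\sim\mathcal N(t_j,1)$ are independent. Exchanging $X_1$ and $X_2$ preserves the law and negates $D_0$. Thus, uniformly on the ball,
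$$
W_\pi-W_\tau=2\varepsilon\,\mathbb E_0\big[1_{\mathcal H_\pi}(\mathbf X)\,D_0T\big]+O(\varepsilon^2).\tag{19}
$$

As $L\to\infty$, the probability that entries from different pairs are out of order tends to zero uniformly in $u$. By the Cauchy–Schwarz inequality, the expectation in (19) converges uniformly to
$$
\mathbb E_0\Big[D_0T\prod_{j=0}^q1_{\{D_j>0\}}\Big]=\varphi(0)\,f(u)\prod_{j=1}^q\Phi(t_j(u)).
$$
Fix $L$ so large that the expectation has the sign of $f$ on $\mathcal A\cup\mathcal B$, and that $\theta_1=\theta_2<\theta_3<\dots<\theta_n$ on the ball.

At $\varepsilon=0$ the noise is white, so $\pi$ and $\tau$ are the only maximizers. By compactness and continuity, no other permutation is optimal anywhere on the ball when $\varepsilon$ is small. Equation (19) then selects $\pi$ on $\mathcal A$ and $\tau$ on $\mathcal B$. ∎
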